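# The worst-case loss of block heuristics for the pallet loading problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many boxes can be lost in the Pallet Loading Problem (PLP) when the number of blocks in a placement is limited. Over instances with optimum at most $N$, and for large $N$, the worst-case loss of the best placement with $k$ homogeneous blocks is $\Theta(\sqrt{N/k})$, uniformly for $7\le k\le N^{1/5}$. If the hollow blocks of Martins and Dell are also allowed, the loss still has order $\sqrt N$ for each fixed $k\ge 7$, but its coefficient falls to $2^{-2^{\Theta(k)}}$ as $k$ grows. The upper bounds hold for all shapes of pallet and box, and the lower bounds come from explicit instances. In particular, the G5-heuristic, which is within one box of optimal for area ratios below 101, loses $\Omega(\sqrt N)$ boxes in the worst case. No fixed depth of recursion changes this order.

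*Keywords:* Packing; Pallet loading; Block heuristics; Worst-case analysis

An instance $(X,Y,a,b)$ of the Pallet Loading Problem (PLP) asks for the largest number $N$ of $a\times b$ boxes that fit without overlap on an $X\times Y$ pallet. The sides of each box are parallel to those of the pallet, and both orientations are allowed. The data are positive integers with $X\ge Y\ge b$ and $X\ge a\ge b$. The *loss* of a placement is $N$ minus its number of boxes.

Martins and Dell (2008) solve every instance with area ratio below 101. Nearly all of their placements come from heuristics that assemble a bounded number of homogeneous and hollow blocks, and in this range their G5-heuristic never loses more than one box. We ask how well any heuristic of this kind can do on larger instances.

We answer with matching upper and lower bounds. For a fixed number $k\ge7$ of blocks, the worst-case loss has order $\sqrt N$. Its coefficient decreases like $1/\sqrt k$ for homogeneous blocks (Theorem 1), and doubly exponentially in $k$ once hollow blocks are allowed (Theorems 2 and 3).

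## 1. Waste, homogeneous blocks, and hollow blocks

Write $r=a/b$ and $R=XY/(ab)$. Because $N\ge\lfloor X/a\rfloor\lfloor Y/b\rfloor$, we have $R\le4N$. The *waste* of a placement is its uncovered area. A *partition* of $X$ is a pair $(i,j)$ of non-negative integers with $ia+jb\le X$. Partitions $(f,g)$ of $Y$ satisfy $fa+gb\le Y$. The side $X$ is horizontal, and "width" and "height" refer to horizontal and vertical extent.

An *H-box* has width $a$, and a *V-box* has width $b$. A *homogeneous block* (an H-block or a V-block) is a gapless rectangular array of boxes with one orientation. Such an array is the best way to fill a rectangle with one orientation. We often use the following observation.

**Strip rule.** An H-block fills a rectangle of width $ta$, or of height $tb$, with waste at most $t\,ab$, for any integer $t\ge0$. A V-block does the same for width $tb$ or height $ta$.

A *hollow block* is given by an integer $d\ge2$ and two homogeneous blocks of opposite orientations: a $w'\times h'$ *diagonal element* and a $w\times h$ *main element*. They must satisfy

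$$(w-w')(h-h')\le0.\tag{1}$$

For $0\le p,q<d$ we place

- a diagonal element with lower left corner $(pw,\,qh)$ if $p=q$;
- a main element with lower left corner $(pw,\,(q-1)h+h')$ if $p<q$;
- a main element with lower left corner $((p-1)w+w',\,qh)$ if $p>q$.

Mirror images are also hollow blocks. The block occupies a $((d-1)w+w')\times((d-1)h+h')$ rectangle, and its holes have total area $(d-1)|w-w'||h-h'|$.

Condition (1) says exactly that the elements do not overlap. If it fails, two of the elements with $p,q\le1$ overlap. If it holds, assume by symmetry that $w'\ge w$ and $h'\le h$. The elements with $p\ge q$ then lie side by side in horizontal bands of height $h$, and each is to the right of $pw$ and below $ph+h'$. The elements with $p<q$ are cells of one grid, and each is to the left of $(p+1)w$ and above $ph+h'$. So the two groups are disjoint.

A *$k$-block placement* consists of at most $k$ homogeneous blocks. A *mixed $k$-block placement* consists of at most $k$ homogeneous or hollow blocks whose rectangles do not overlap. The arrangement of the blocks is otherwise unrestricted.

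## 2. Earlier work

Steudel (1979) and Bischoff and Dowsland (1982) give four- and five-block heuristics. Scheithauer and Terno (1996) and Morabito and Morales (1998) apply such divisions recursively. The latter search the *1st-order patterns*, obtained by repeatedly dividing a rectangle into two rectangles or into a pinwheel of five. Lins et al. (2003) and Birgin et al. (2010) add L-shaped pieces. Martins and Dell (2008) develop the hollow block heuristic from the diagonal heuristics in Nelissen (1993). Aljuhani and Papageorgiou (2021) treat the simplicity of a block layout as a goal in itself.

These methods are assessed by computation, and their reported failures are small. For example, 1st-order patterns lose one box on $(43,26,7,3)$. Barnes (1979) and Letchford and Amaral (2001) study upper bounds on $N$, and Friedrich (2026) certifies an instance with $N=1038$. We know of no earlier result that determines how the loss depends on $N$ and on the number of blocks.

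Several of our tools are borrowed:

- The waste bound in Lemma 1 is that of Barnes (1979).
- The join in Section 4 is the four-block structure of Scheithauer and Terno (1996).
- The bound in Lemma 4 is the minimum area ratio of Dowsland (1984), taken beyond the equivalence class. Its validity is a case of the conservative scales of Fekete and Schepers (2004).
- Lemma 3 uses the greedy expansion in unit fractions (Sylvester, 1880). Lemma 5 follows the classical argument that few unit fractions leave doubly exponentially small gaps (see Erdős, 1950), and expresses the value of a game by determinants as in Shapley and Snow (1950).

Kenyon (1996) similarly combines Euclid's algorithm with determinant bounds to study tilings by few squares.

## 3. The seven-block placement

**Lemma 1.** *Every instance has a 7-block placement with loss at most $2Y/a+3\le2\sqrt N+5$.*

**Proof.** The inequality follows from $N\ge\lfloor Y/a\rfloor^2$. If $Y<a$, only H-boxes fit and one block is optimal. Otherwise, pushing boxes down shows that we may replace $Y$ by the largest value $fa+gb\le Y$ without changing $N$. This value is still at least $a$.

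Let $\alpha$ and $\beta$ be the remainders of $X$ and $Y$ modulo $a$. Give the unit cell $(p,q)$ the color $p+q \bmod a$. Each box covers $b$ cells of every color. Outside the $\alpha\times\beta$ rectangle at the origin all colors are equally frequent, and inside it color $a-1$ occurs $\max(0,\alpha+\beta-a)$ times. Every placement therefore has waste at least

$$W_0=\alpha\beta-a\max(0,\alpha+\beta-a)=\min\{\alpha\beta,\ (a-\alpha)(a-\beta)\}.$$

Cut the pallet into three rectangles.

The first has height $Y$ and width $X-a-\alpha$, a multiple of $a$. Fill it with an H-block of height $gb$, which has no waste, and a V-block of height $fa$.

The second has width $a+\alpha$ and height $(\lfloor Y/a\rfloor-1)a$. Fill it with a V-block.

The third measures $(a+\alpha)\times(a+\beta)$. It contains an $a\times(a+\beta)$ rectangle and an $\alpha\times a$ rectangle, with area $\alpha\beta$ left over. Alternatively, it contains a pinwheel of two $a\times\beta$ and two $\alpha\times a$ rectangles, with area $(a-\alpha)(a-\beta)$ left over. Take the better option. Use H-blocks in the rectangles of width $a$ and V-blocks in those of height $a$.

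By the strip rule, the waste is at most $W_0+(f+\lfloor Y/a\rfloor+3)ab$, and $f\le Y/a$. $\square$

## 4. Regular patterns

A *tile pair* is an ordered pair of homogeneous blocks of opposite orientations, with dimensions $w_1\times h_1$ and $w_2\times h_2$, such that $(w_1-w_2)(h_1-h_2)\le0$.

Let $D\ge1$ and $0\le s\le D$ be integers. A *regular pattern of type $(D,s)$* is a rule that, for every tile pair, places $sD$ copies of the first tile and $(D-s)D$ copies of the second in a rectangle with dimensions

$$\bigl(sw_1+(D-s)w_2\bigr)\times\bigl(sh_1+(D-s)h_2\bigr).$$

We call $D$ its *order* and $s/D$ its *density*. Subtracting areas shows that its waste is

$$s(D-s)\,|w_1-w_2|\,|h_1-h_2|.\tag{2}$$

A single homogeneous block gives types $(D,0)$ and $(D,D)$. A single hollow block gives type $(d,1)$. Three operations produce further patterns.

*Complement.* Exchanging the tiles turns type $(D,s)$ into $(D,D-s)$, with the same number of blocks.

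*Magnification.* Applying the rule to $t\times t$ arrays of tiles gives type $(tD,ts)$, with the same number of blocks.

*Join.* Take patterns of types $(D_1,s)$ and $(D_2,s)$, and put $\lambda=s(w_1-w_2)$ and $\mu=s(h_1-h_2)$. Pattern $l$ measures $(D_lw_2+\lambda)\times(D_lh_2+\mu)$. Place the first at the origin and the second at $(D_1w_2,D_1h_2)$. Add a $D_2\times D_1$ array of second tiles at $(D_1w_2+\lambda,0)$ and a $D_1\times D_2$ array of second tiles at $(0,D_1h_2+\mu)$.

The two patterns are disjoint because $\lambda\le0$ or $\mu\le0$. The two arrays are disjoint because $\lambda\ge0$ or $\mu\ge0$. Each array is separated from each pattern by a line. The result has type $(D_1+D_2,s)$.

After magnification, any two patterns of positive density can be joined. Thus *a join adds the reciprocals of the densities, at the cost of two homogeneous blocks.*

**Lemma 2.** *Every type $(D,s)$ has a regular pattern with at most $3D-2$ homogeneous blocks, and this pattern is 1st-order.*

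**Proof.** One block suffices if $s=0$ or $s=D$. Otherwise, taking the complement if necessary, assume $1\le s\le D/2$. Join the one-block pattern of type $(s,s)$ to a pattern of type $(D-s,s)$ and use induction on $D$. Each join is a possibly degenerate pinwheel around an empty rectangle. $\square$

Hollow blocks approximate a given density much faster.

**Lemma 3.** *Let $J$ be a power of two and $\eta=2^{-2^{J-1}}$. Every $\sigma\in[0,1]$ is within $\eta$ of the density of a regular pattern with at most $12J-5$ homogeneous or hollow blocks.*

**Proof.** We prove the following for $j=J,J/2,\dots,1$ in turn:

> Every $\sigma\in[0,1/(j+1)]$ is within $\eta$ of the density of a pattern that has density at most $1/2$ and at most $12J-6j+1$ blocks.

The case $j=1$ and complementation give the lemma.

One block suffices for $\sigma=0$. Otherwise write $1/\sigma=n+j+1+\delta_0$, with $n\ge0$ an integer and $0\le\delta_0<1$. For $l=1,\dots,j$, let $e_l=\lceil1/\delta_{l-1}\rceil$ and $\varphi_l=1/e_l$, or let $\varphi_l=0$ if $\delta_{l-1}=0$. Put $\delta_l=\delta_{l-1}-\varphi_l$.

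When $\delta_{l-1}>0$, the inequality $(e_l-1)\delta_{l-1}<1$ gives $0\le\delta_l\le\delta_{l-1}/e_l$. Hence $\delta_1\le1/2$ and $\delta_l\le\delta_{l-1}^2$, so $\delta_j\le2^{-2^{j-1}}\le1/(2j)$. With $\tau=\delta_j/(1+\delta_j)\le1/(2j+1)$, we have

$$\frac1\sigma=c+\frac1{1-\tau},\qquad c=n+\sum_{l=1}^j(1+\varphi_l)\ge1.$$

Each nonzero term of $c$ is the reciprocal density of a single block, of type $(n,1)$, $(e_l+1,e_l)$, or $(1,1)$.

Choose a pattern whose density $\tau'\le1/2$ is within $\eta$ of $\tau$. For $j=J$, the one-block pattern of density $0$ will do. For $j<J$, use the statement for $2j$. Join the complement of this pattern to the blocks representing $c$. This adds at most $3(j+1)\le6j$ blocks, which gives the stated count.

The resulting density is $\psi(\tau')$, where $\psi(t)=(1-t)/(c(1-t)+1)$. We have $\psi(\tau)=\sigma$, and on $[0,1]$ both $\psi\le1/2$ and $|\psi'|\le1$. The statement follows. $\square$

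## 5. A bound based on rescaled boxes

For $\theta>0$, let $x(\theta)$ be the maximum of $i\theta+j$ over the partitions of $X$. Let $y(\theta)$ be the maximum of $f\theta+g$ over the partitions of $Y$. A partition attaining its maximum is *tight*.

The *share* of a tight partition is $i\theta/x(\theta)$ for $X$, and $g/y(\theta)$ for $Y$. In both cases it is the fraction of the line taken by H-boxes when boxes measure $\theta\times1$.

**Lemma 4.** *If $Y>a$, there is a $\theta>0$ such that*

(a) *$N\le x(\theta)y(\theta)/\theta$;*

(b) *$(1-a/Y)^2\le\theta/r\le(1-a/Y)^{-2}$;*

(c) *one side of the pallet has a tight partition whose share is a convex combination of the shares of two tight partitions, possibly equal, of the other side.*

**Proof.** We first show that (a) holds for every $\theta$. In an optimal placement, call a sequence of boxes a chain if each lies entirely to the left of the next. The numbers of H-boxes and V-boxes in a chain form a partition of $X$.

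Resize H-boxes to $\theta\times1$ and V-boxes to $1\times\theta$. Put the left edge of each box at the largest new total width of a chain entirely to its left, and treat the vertical direction in the same way. Boxes that were separated horizontally or vertically remain so, and all fit in an $x(\theta)\times y(\theta)$ rectangle. Comparing areas gives (a).

Let $F(\theta)=x(\theta)y(\theta)/\theta$. Then $F(r)\le R$. Partitions using only $a$, or only $b$, show that

$$F(\theta)\ge(1-a/Y)^2\,R\,\max(\theta/r,\ r/\theta).$$

So the continuous function $F$ has a minimizer $\theta$, and it satisfies (b).

The functions $x$ and $y$ are piecewise linear. Each one-sided derivative of $\log F$ with respect to $\log\theta$ therefore equals

$$\frac{i\theta}{x(\theta)}+\frac{f\theta}{y(\theta)}-1=\frac{i\theta}{x(\theta)}-\frac{g}{y(\theta)}$$

for some tight $(i,j)$ and $(f,g)$. At the minimizer, the right derivative is non-negative and the left derivative is non-positive. Hence the interval spanned by the shares for $X$ meets the interval spanned by the shares for $Y$. An endpoint of one interval lies in the other, which is (c). $\square$

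## 6. Placements based on regular patterns

Any sufficiently dense supply of regular patterns nearly solves every instance.

**Proposition 1.** *Let $K\ge4$. Consider a finite set of regular patterns of order at most $D$. Suppose that their densities include $0$ and $1$, and that consecutive densities differ by at most $1/K$. Then every instance has a placement with loss at most*

$$24\sqrt{N/K}+9D^2.$$

*This placement is either a 7-block placement, or consists of at most two of the patterns and six homogeneous blocks.*

**Proof.** The smallest positive density lies between $1/D$ and $1/K$, so $K\le D$. If $Y/a\le\max(\sqrt{R/K},\,2K)$, Lemma 1 gives the result. Assume otherwise, and take $\theta$ from Lemma 4. Because $R=(X/b)(Y/a)$ and $r\le(X/b)/(Y/a)$, we have

$$\frac Xb,\ \frac Yb<\sqrt{RK},\qquad r<K,\qquad 1-\frac1K\le\frac r\theta\le\Bigl(1-\frac1K\Bigr)^{-1}.\tag{3}$$

We make no further use of $X\ge Y$. Exchanging the sides of the pallet replaces each share $\sigma$ by $1-\sigma$. So we may assume that a tight partition $(f,g)$ of $Y$ has share $t_1\sigma_1+t_2\sigma_2$, where $t_1,t_2\ge0$, $t_1+t_2=1$, and $\sigma_l$ is the share of a tight partition $(i_l,j_l)$ of $X$.

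Put $x=x(\theta)$ and $y_l=t_l\,y(\theta)$, and define real numbers $f_l,g_l$ so that

$$i_l\theta=\sigma_lx,\qquad j_l=(1-\sigma_l)x,\qquad g_l=\sigma_ly_l,\qquad f_l\theta=(1-\sigma_l)y_l.\tag{4}$$

Then $f_1+f_2=f$ and $g_1+g_2=g$.

*Two layers have enough area.* Let $X_l=i_la+j_lb$ and $Y_l=f_la+g_lb$. By (4), $i_lf_l\theta=j_lg_l/\theta$. Together with $r/\theta+\theta/r\ge2$, this gives

$$\frac{X_lY_l}{ab}=i_lf_lr+\frac{j_lg_l}r+i_lg_l+j_lf_l\ \ge\ i_lf_l\theta+\frac{j_lg_l}\theta+i_lg_l+j_lf_l=\frac{xy_l}\theta.$$

Lemma 4(a) now yields

$$X_1Y_1+X_2Y_2\ge N\,ab.\tag{5}$$

*A pattern nearly fills each layer.* Fix $l$. Choose a pattern of type $(\Delta,s)$ whose density $\sigma'$ is within $1/K$ of $\sigma_l$. Take $\sigma'\le\sigma_l$ if $\sigma_l\le1/2$, and $\sigma'\ge\sigma_l$ otherwise. In both cases

$$(1-2/K)\,\sigma'\le\sigma_l,\qquad(1-2/K)(1-\sigma')\le1-\sigma_l.\tag{6}$$

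Define

$$u=\Bigl\lfloor\frac{(1-3/K)x}{\Delta\theta}\Bigr\rfloor,\qquad v=\Bigl\lfloor\frac{(1-3/K)y_l}{\Delta\theta}\Bigr\rfloor,\qquad u'=\lfloor ur\rfloor,\qquad v'=\lfloor vr\rfloor.$$

The first tile is a $u\times v'$ array of H-boxes, and the second is a $u'\times v$ array of V-boxes. They form a tile pair because $0\le ua-u'b<b$ and $-b<v'b-va\le0$. By (2), the pattern has waste at most $D^2ab/4$. It measures $(i_l'a+j_l'b)\times(f_l'a+g_l'b)$, where

$$i_l'=su,\qquad j_l'=(\Delta-s)u',\qquad f_l'=(\Delta-s)v,\qquad g_l'=sv'.$$

If $u=0$ or $v=0$, this rectangle has zero area and holds no boxes.

By (3), $\Delta u\le(1-2/K)x/\theta$ and $\Delta u'\le(1-2/K)x$. The same holds with $v,v',y_l$ in place of $u,u',x$. Hence (4) and (6) give $i_l'\le i_l$, $j_l'\le j_l$, $f_l'\le f_l$, and $g_l'\le g_l$.

For the opposite direction, (3) gives $xr/\theta\ge(1-1/K)X_l/b$. Therefore

$$i_l'r+j_l'\ge\Delta u'\ge(1-3/K)\frac{xr}\theta-\Delta(r+1)\ge(1-4/K)\frac{X_l}b-2D^2.$$

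We have $i_lr+j_l=X_l/b$ and $r\ge1$, and the vertical direction is treated identically. Thus

$$(i_l-i_l')+(j_l-j_l')\le\frac{4X_l}{bK}+2D^2,\qquad(f_l-f_l')+(g_l-g_l')\le\frac{4Y_l}{bK}+2D^2.\tag{7}$$

*Six strips complete the placement.* Extend pattern $l$ to width $X_l$ by an H-block in a strip of width $(i_l-i_l')a$ and a V-block in a strip of width $(j_l-j_l')b$. Stack the two resulting layers. Above them, across the whole width $X$, put a V-block in a strip of height $(f-f_1'-f_2')a$ and an H-block in a strip of height $(g-g_1'-g_2')b$.

The total height is $fa+gb\le Y$. Because $X\ge X_l$, the eight rectangles have total area at least $X_1Y_1+X_2Y_2$. By (5), the loss is at most their total waste divided by $ab$. The strip rule, (7), and (3) bound this by

$$\frac{8X+4Y}{bK}+8D^2+\frac{D^2}2\le12\sqrt{R/K}+9D^2.$$

Finally, $R\le4N$. $\square$

## 7. Performance of homogeneous blocks

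In the lower bounds we ignore the finitely many lines that contain the edge of a box.

**Theorem 1.**

(a) *For $k\ge7$, every instance has a $k$-block placement with loss at most $72\sqrt{N/k}+k^2/4$.*

(b) *For all positive integers $k$ and $v$, there is an instance with $N=64k^3v^2$ on which a single hollow block is optimal, but every $k$-block placement has loss greater than $\frac1{12}\sqrt{N/k}-\frac43$.*

**Proof.** (a) For $k\le25$, use Lemma 1. For $k\ge26$, let $K=\lfloor(k-2)/6\rfloor$, so that $K\ge\max(4,k/9)$. Apply Proposition 1 with $D=K$ to the patterns of types $(K,0),\dots,(K,K)$ from Lemma 2. The placement has at most $2(3K-2)+6\le k$ blocks and the stated loss.

(b) Put $d=4k$ and $m=dv$, and take

$$a=m+2,\qquad b=m+1,\qquad X=dmb+m,\qquad Y=ma-v.$$

Form a hollow block with parameter $d$, using $m\times v$ arrays of H-boxes as diagonal elements and $m\times v$ arrays of V-boxes as main elements. It measures exactly $X\times Y$, and its waste is $(d-1)mv<ab$. So it is optimal, and $N=dm^2=64k^3v^2$.

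Consider a $k$-block placement with waste $W$. Call an H-block *tall* if it is more than $2v$ boxes high. Let $T$ be the total number of boxes in tall blocks.

Suppose a vertical line meets $f$ V-boxes and $g$ H-boxes. Then $f+g\le m$, because $(m+1)b>Y$. Its uncovered length is $(m-f-g)a+g-v\ge g-v$. If the line meets a tall block, this length is at least $g/2$. Integrating over vertical lines gives

$$W\ge aT/2.$$

Suppose a horizontal line meets $i$ H-boxes. Its uncovered length is congruent to $m-i$ modulo $b$, and so is at least $m-i$. The H-blocks that are not tall have total height at most $2kvb=mb/2$, while $Y\ge mb$. Integrating over the horizontal lines that avoid those blocks gives

$$W+bT\ge m^2b/2.$$

Together these inequalities give $W\ge m^2b/6$. The loss therefore exceeds

$$\frac W{ab}-1\ge\frac{m^2}{6(m+2)}-1>\frac{m-8}6,$$

and $m=\frac12\sqrt{N/k}$. $\square$

**Corollary 1.** *For sufficiently large $N$ and $7\le k\le N^{1/5}$, the worst-case loss of the best $k$-block placement, over instances with optimum at most $N$, lies between two absolute positive constants times $\sqrt{N/k}$.*

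In this range $k^2\le\sqrt{N/k}$, and $v$ can be chosen with $N/4\le64k^3v^2\le N$.

As an example, $k=5$ and $v=1$ give the instance $(8420,439,22,21)$. One hollow block places 8000 boxes, while five homogeneous blocks place at most 7997.

## 8. Performance of hollow blocks

**Theorem 2.** *For each $k\ge96$ there is a constant $C_k$ such that every instance has a mixed $k$-block placement with loss at most*

$$42\cdot2^{-2^{k/48-2}}\sqrt N+C_k.$$

**Proof.** Let $J$ be the largest power of two with $24J\le k$. Then $J\ge4$ and $J>k/48$. Apply Lemma 3 to each multiple of $\eta=2^{-2^{J-1}}$ in $[0,1]$, and add the one-block patterns of densities $0$ and $1$. This finite set depends only on $k$, and its consecutive densities differ by at most $3\eta$.

Proposition 1 with $K=1/(3\eta)$ gives a placement with at most $2(12J-5)+6\le k$ blocks. Its loss is at most $24\sqrt{3\eta N}+9D^2$, where $D$ depends only on $k$. $\square$

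We now show that the rate cannot be better than doubly exponential. On a suitable instance, a placement with small loss yields a matrix game whose value is close to

$$\gamma=(\sqrt5-1)/2.$$

Few blocks cannot produce such a game. We use the minimax theorem: a real matrix $M$ has a *value* $\max_p\min_qp^{\mathsf T}Mq=\min_q\max_pp^{\mathsf T}Mq$, where $p$ and $q$ range over probability vectors.

**Lemma 5.** *Let $M=\sum_{t=1}^k\rho_tU_t$ have at most $2k+1$ rows and at most $2k+1$ columns. Suppose the $U_t$ are 0–1 matrices of rank at most one with disjoint supports, and $\rho_t\in\{1/d_t,\,1-1/d_t\}$ for positive integers $d_t$. Put $G=3(2k+2)!$. Then the value $\nu$ of $M$ satisfies*

$$|\nu-\gamma|\ge2G^{-2\cdot3^k}.$$

**Proof.** Order the terms so that $d_1\le\dots\le d_k$. For $0\le j\le k$, put $G_j=Gd_1\cdots d_j$. Form $M_j$ by replacing $1/d_t$ with $0$ for all $t>j$, and let $\nu_j\in[0,1]$ be its value.

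The number $\nu_j$ is the maximum of $z$ subject to

$$M_j^{\mathsf T}p-z\mathbf 1-e=0,\qquad\mathbf 1^{\mathsf T}p=1,\qquad p,e,z\ge0.$$

Take an optimal basic solution. By Cramer's rule, $\nu_j$ is zero or a ratio of two determinants of order at most $2k+2$, with entries in $[-1,1]$. Each determinant has absolute value at most $(2k+2)!$.

Each determinant is also an integer polynomial in $\rho_1,\dots,\rho_j$. It has degree at most one in each variable, because that variable multiplies a matrix of rank at most one. Multiplication by $d_1\cdots d_j$ therefore makes it an integer. Thus $\nu_j$ is a fraction with denominator $Q\le G_j/3$.

The roots of $z^2+z-1$ are the irrational numbers $\gamma$ and $-1-\gamma$. Hence

$$Q^{-2}\le|\nu_j^2+\nu_j-1|\le3|\nu_j-\gamma|,$$

and so $|\nu_j-\gamma|\ge3/G_j^2$.

Choose the first $j$ for which $j=k$ or $d_{j+1}>G_j^2$. For $i<j$ we have $G_{i+1}\le G_i^3$, so $G_j\le G^{3^k}$. The entries of $M$ and $M_j$ differ by at most $1/G_j^2$, and so do their values. Therefore $|\nu-\gamma|\ge2/G_j^2\ge2G^{-2\cdot3^k}$. $\square$

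**Theorem 3.** *Let $n\ge5$, and let $s$ be the integer nearest to $\gamma n$. The instance*

$$I_n=(2n^2+s,\ \ 2n^2+n-s,\ \ 2n+1,\ \ 2n)$$

*has optimum $N=n^2$, attained by a 1st-order pattern. For every $k\ge1$, every mixed $k$-block placement of $I_n$ has loss at least $c_k\sqrt N-1$, where*

$$c_k=\tfrac1{16}\bigl(3(2k+2)!\bigr)^{-4\cdot3^k}.$$

**Proof.** Here $X=sa+(n-s)b$ and $Y=sb+(n-s)a$, and $X\ge Y$ because $s\ge n/2$. Apply Lemma 2 to type $(n,s)$, with one H-box and one V-box as the tiles. The pattern places $n^2$ boxes with waste $s(n-s)<ab$, so it is optimal.

Now consider a mixed $k$-block placement with loss $L$. Its waste satisfies $W<(L+1)ab$. Let $\chi$ be the indicator function of the region covered by H-boxes. For a function $\phi$ on the pallet, define the seminorm

$$\|\phi\|=\frac1{XY}\max\left\{\int_0^Y\Bigl|\int_0^X\phi\,dx\Bigr|\,dy,\ \ \int_0^X\Bigl|\int_0^Y\phi\,dy\Bigr|\,dx\right\}.$$

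*Step 1: a typical line meets about $s$ H-boxes.* Every horizontal or vertical line meets at most $n$ boxes. Suppose it meets $t$ boxes, of which $i$ are H-boxes. Its uncovered length is $(n-t)b+s-i$ if it is horizontal, and $(n-t)a+i-s$ if it is vertical. In either case this length is at least $|i-s|$. For $t=n$ this holds because the length is non-negative, and for $t<n$ because $b=2n\ge2|i-s|$.

Both $X$ and $Y$ lie in $[nb,na]$, so $sa/X$ and $sb/Y$ are within $1/n$ of $\gamma$. Integrating gives

$$\|\chi-\gamma\|\le\frac{aW}{XY}+\frac1n.\tag{8}$$

*Step 2: each block can be replaced by a constant.* Define $\rho$ to be $1$ on the H-blocks of the placement, and $0$ on its V-blocks and outside all blocks. On the whole rectangle of a hollow block with parameter $d$, let $\rho=1/d$ if the diagonal elements consist of H-boxes, and $\rho=1-1/d$ otherwise.

Consider one hollow block, with dimensions $P\times Q$ and hole area $Z=(d-1)|w-w'||h-h'|$. One of $w,w'$ equals $ia$ and the other equals $jb$, with $1\le i,j\le n$. So $|w-w'|=|(i-j)b+i|$, which equals $i$ if $i=j$ and is at least $n$ otherwise. Hence $|w-w'|\ge\max(i,j)\ge P/(da)$. Similarly $|h-h'|\ge Q/(da)$. It follows that

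$$P|h-h'|\le2aZ,\qquad Q|w-w'|\le2aZ.\tag{9}$$

Let $c(y)$ count the diagonal elements met by the horizontal line at height $y$. Over the height of the block, $c\ge1$ throughout if $h'\ge h$, and $c\le1$ throughout if $h'\le h$. Thus $\int|c-1|\,dy=(d-1)|h-h'|$. Also $|w'-P/d|\le|w-w'|$. Using $w'\le w+|w-w'|$ and then (9), we obtain

$$\int\Bigl|w'c(y)-\frac Pd\Bigr|\,dy\le w'(d-1)|h-h'|+Q|w-w'|\le P|h-h'|+Z+Q|w-w'|\le(4a+1)Z.$$

If the diagonal elements consist of H-boxes, the left side is $\int|\int(\chi-\rho)\,dx|\,dy$ taken over the block. Otherwise the holes add at most $Z$ to it. In both cases the result is at most $5aZ$, and the same holds for vertical lines. The holes of all blocks are disjoint parts of the waste, so $\|\chi-\rho\|\le5aW/(XY)$.

Combine this with (8), $XY\ge n^2b^2$, and $a\le2.2n$:

$$\|\rho-\gamma\|\le\frac{6a^2(L+1)}{n^2b}+\frac1n\le\frac{16(L+1)}n.\tag{10}$$

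*Step 3: the constants form a game with value near $\gamma$.* Let $\varepsilon=\sqrt{16(L+1)/n}$. If $\varepsilon\ge1$ the theorem holds, so assume $\varepsilon<1$.

The sides of the blocks, when extended, cut the pallet into at most $2k+1$ horizontal and $2k+1$ vertical strips. The function $\rho$ is constant on each cell. Call a strip *good* if the mean of $\rho$ on it is within $\varepsilon$ of $\gamma$. By (10), the other strips take up at most a fraction $\varepsilon$ of the pallet in each direction.

Let $M$ list the values of $\rho$ on the intersections of good strips. Because $0\le\rho\le1$, deleting the other strips changes the mean along a good strip by at most $\varepsilon$. So if rows are weighted by their heights and columns by their widths, every row and column of $M$ has mean within $2\varepsilon$ of $\gamma$. These weights are mixed strategies showing that the value of $M$ is within $2\varepsilon$ of $\gamma$.

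Each block occupies a product of a set of rows and a set of columns. Thus $M$ has the form in Lemma 5, with $d_t=1$ for homogeneous blocks, and with zero matrices added if there are fewer than $k$ blocks. Therefore $\varepsilon\ge G^{-2\cdot3^k}$, which is $L+1\ge c_kn$. $\square$

**Corollary 2.** *Let $\lambda_k$ be the upper limit, over instances with $N\to\infty$, of the loss of the best mixed $k$-block placement divided by $\sqrt N$. Then $0<\lambda_k\le2$ for $k\ge7$, and $\lambda_k=2^{-2^{\Theta(k)}}$ as $k\to\infty$.*

This follows from Lemma 1 and Theorems 2 and 3, because $\log\log(1/c_k)=O(k)$.

## 9. The G5 and HONG heuristics

Without recursion, the G5-heuristic of Martins and Dell (2008) divides a rectangle into five parts. It fills each part with one hollow block or at most five homogeneous blocks, and so returns at most 25 blocks. With $t$ levels of recursion it returns at most $5^{t+2}$ blocks; the published version has $t=1$. Their higher-order non-guillotine (HONG) heuristics apply the non-recursive version to at most eight parts, and so return at most 200 blocks.

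**Corollary 3.** *On the instances $I_n$, the HONG heuristics and the G5-heuristic with any fixed depth of recursion lose $\Omega(\sqrt N)$ boxes. Mixed placements of $I_n$ with bounded loss need $\Omega(\log\log N)$ blocks.*

Both statements follow from Theorem 3. Because $I_n$ has an optimal 1st-order pattern, unlimited recursion would remove the loss on these instances.

The order $\sqrt N$ is exact for the patterns searched by G5, provided that parts of a five-block division may be empty. The placement of Lemma 1 is then among them, since it has three parts, filled by two blocks, one block, and at most four blocks.

## 10. Conclusions

For every fixed $k\ge7$, the best possible worst-case loss with $k$ homogeneous or hollow blocks has order $\sqrt N$. The one-box guarantee that Martins and Dell establish for area ratios below 101 therefore cannot be extended to all instances by adding a fixed number of blocks or levels of recursion. Their hollow block is nevertheless a large improvement: it changes the coefficient of $\sqrt N$ from $\Theta(k^{-1/2})$ to $2^{-2^{\Theta(k)}}$.

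Our constant $c_{125}$ is far too small to exhibit a failure of G5 on a pallet of practical size, and we do not know the smallest instance on which G5 loses two boxes. We also leave open the order of the loss for homogeneous blocks when $k$ grows faster than $N^{1/5}$.
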